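\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\let\eps\varepsilon
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dx}{\,\mathrm{d}x}

\title[The accelerated Allen-Cahn equation past collisions]{The singular limit of the accelerated Allen-Cahn equation past collisions of interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Minimizing the Ginzburg-Landau functional with momentum leads to a damped wave equation whose interfaces can vanish and return. We study its singular limit past singularities, for planar solutions and for radial solutions away from the center. For arbitrary data of bounded energy, every singularity is asymptotically a fan of finitely many interfaces with definite subluminal velocities. The same argument shows that every finite energy solution of a one-dimensional double-well field equation, such as the $\phi^4$ model, has an asymptotic velocity distribution. For fast collisions, and under a smallness condition on the emitted radiation, we prove that a heavy ball ODE selects the phase left behind. Consequently, there is no geometric law of continuation: two potentials which agree on $[-2,2]$ can lead from the same data to different limits. The main tool is a convexity estimate for a stress function which holds for large solutions.
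\end{abstract}

\maketitle

\section{Introduction}

Diffuse interface models pass through changes of topology without further instructions. For the Allen-Cahn equation, the outcome is well understood: its singular limit remains a mean curvature flow in a weak sense, whichever double-well potential is used \cite{ESS92, Ilm93}.

Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADG25} add momentum and study the \emph{accelerated Allen-Cahn equation}
\begin{equation}\label{aac}
u_{tt}+\alpha u_t=\Delta u-\frac{W'(u)}{\eps^2}.
\end{equation}
They formally derive the law $\partial_tv=(1-v^2)(h-\alpha v)$ for an interface with normal velocity $v$ and mean curvature $h$. In their simulations, a phase which has vanished comes back, and they leave open how the limiting flow continues after a singularity.

We address this question for parallel hyperplanes, and for concentric spheres away from their center, with any friction $\alpha\geq0$. The main contributions are the following.
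\begin{enumerate}
\item We prove a convexity estimate which says that, on scales much larger than $\eps$, one part of a solution can push the other but cannot pull it (Lemma \ref{convexity}). It requires neither small data nor closeness to a sum of interfaces.
\item We show that near \emph{every} point of space-time, every singular limit is asymptotically a finite fan of interfaces with constant subluminal velocities (Theorem \ref{fan}).
\item We show that for every finite energy solution of $u_{tt}-u_{xx}+W'(u)=0$, both $u$ and its energy distribution converge in the variable $x/t$ as $t\to\infty$ (Theorem \ref{longtime}).
\item We prove that the phase left behind by a fast collision is the limit of a heavy ball trajectory with friction $1/t$, if this trajectory retains little energy (Theorem \ref{selection}).
\item We deduce that the continuation is not determined by the geometry of the incoming interfaces. It depends on the values of $W$ far outside the interval between the wells (Corollary \ref{nolaw}).
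\end{enumerate}
The collapse of a sphere into its center is not covered.

For $\alpha=0$ and smooth interfaces, the singular limit was derived by Neu \cite{Neu90} and justified in \cite{Jer11, dPJM20}. Bellettini, Novaga and Orlandi \cite{BNO10} obtain weak limits under structural assumptions on the limiting stress-energy tensor. The strongly damped regime is treated in \cite{FLM18}, and simulations through singularities can be found in \cite{BP26}.

Collisions of flat interfaces are known in physics as kink-antikink collisions, and numerically their outcome is intricate \cite{CSW83}. For non-integrable models, the rigorous results known to us concern kinks which stay far apart \cite{CJ22, JKL22, Mou22}. The heuristics behind Theorem \ref{selection} come from cosmology. They are the `free passage' approximation \cite{GHLY10} and the `trapping equation' of Jinno, Konstandin and Takimoto \cite{JKT19}; see also \cite{Str26}. They describe times of order $\eps$ after the collision. The difficulty lies in reaching times of order one at a fixed collision speed, in the presence of large waves whose dynamics are unknown.

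Our estimate combines a space-time version of Airy's stress function with the sup-convolution of \cite{LL86}. The stress-energy tensor was used to study the long time behavior of a defocusing wave equation on the line in \cite{LT12}, and positive divergence-free tensors are the subject of \cite{Ser18}. Our tensor is not positive, and the point is to recover positivity on large scales.

Section \ref{background} collects notation and balance laws. Section \ref{structure} contains the convexity estimate and the structure theorems, and Section \ref{fast} treats fast collisions. Open questions are listed in Section \ref{conclusion}. The motion before a collision is analyzed in Appendix \ref{approach}.

\section{Background Material}\label{background}

\subsection{Potentials and symmetric solutions}

A potential $W\in C^\infty(\R;[0,\infty))$ is \emph{admissible} if it vanishes exactly at $\pm1$, $W''(\pm1)>0$ and $\liminf_{|u|\to\infty}W(u)>0$. All potentials below are admissible. This class includes $(1-u^2)^2/4$ and the potentials $W_R$ of \cite{ADG25}. We set
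\[
\Theta(u)=\int_{-1}^u\sqrt{2W},\qquad \sigma=\Theta(1),
\]
and denote by $\phi$ the optimal profile, $\phi'=\sqrt{2W(\phi)}$ with $\phi(0)=0$. We consider finite energy solutions of
\begin{equation}\label{pde}
u_{tt}+\alpha u_t=u_{xx}+\beta u_x-\frac{W'(u)}{\eps^2},\qquad x\in\R,\qquad \beta=\frac{\rho'}\rho,
\end{equation}
where $\rho(x)>0$ is smooth and $\rho'$ has compact support. Planar solutions of \eqref{aac} correspond to $\rho=1$. By finite speed of propagation, radial solutions in $\R^d$ are locally of this form away from the center, with $\rho=x^{d-1}$ on a compact interval. The law of \cite{ADG25} for an interface at position $x(t)$ becomes
\begin{equation}\label{law}
\ddot x=-(1-\dot x^2)\big(\alpha\dot x+\beta(x)\big).
\end{equation}
Unless stated otherwise, constants $C$ depend only on $W,\rho,\alpha$.

\subsection{Energy, momentum and stress}

The densities of energy, momentum and stress and the Lagrangian are
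\[
e=\rho\Big(\frac\eps2u_t^2+\frac\eps2u_x^2+\frac{W(u)}\eps\Big),\quad p=-\rho\eps u_tu_x,\quad S=e-\frac{2\rho W(u)}\eps,\quad L=\rho\eps u_t^2-e.
\]
They satisfy $|p|,|S|,|L|\leq e$ and the balance laws
\begin{equation}\label{balance}
e_t+p_x=-\alpha\rho\eps u_t^2,\qquad p_t+S_x=\beta L-\alpha p.
\end{equation}
Completing squares gives $e\geq\rho|\Theta(u)_t|$ and
\begin{align}
e-cp&\geq\rho\sqrt{1-c^2}\,|\Theta(u)_x| &&(|c|<1),\label{mm}\\
S-2cp+c^2e&=\rho\eps(u_x+cu_t)^2+(1-c^2)L &&(c\in\R).\label{pressure}
\end{align}
If $u$ is close to a well $\iota\in\{\pm1\}$ and $g=(u-\iota)^2/4$, then \eqref{pde} yields the virial identity
\begin{equation}\label{virial}
L=\eps\big(\rho g_{tt}+\alpha\rho g_t-(\rho g_x)_x\big)+O(|u-\iota|\,e).
\end{equation}

By \eqref{mm}, the energy bounds $\|u\|_{L^\infty}$ uniformly in $\eps$, so solutions are global. We use two further standard facts.
\begin{enumerate}
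\item[(F1)] If an interval of length at least $\eps$ carries energy $\eta\ll1$, then $u$ is within $C\sqrt\eta$ of a single well on it. Indeed, $W(u)\leq C\eta$ at some point, and $\Theta(u)$ oscillates by at most $C\eta$.
\item[(F2)] If $|t'-t''|\leq2$, then $\int_{|x-y|\leq z}e(t')\dx\leq C\int_{|x-y|\leq z+|t'-t''|}e(t'')\dx$. This follows from $|p|\leq e$ and $|e_t+p_x|\leq2\alpha e$.
\end{enumerate}

\subsection{Stress functions}

Let the energy at time $0$ be at most $E$, and set $\Lambda=(\alpha+\|\beta\|_\infty)E$. Define
\[
h=\alpha\int_0^t\rho\eps u_t^2\,\mathrm dt'\geq0,\qquad G=\int_{-\infty}^x(\beta L-\alpha p)\,\mathrm dx'.
\]
Then $|G|\leq\Lambda$, and \eqref{balance} reads $(e+h)_t+p_x=0=p_t+(S-G)_x$. Hence there is a \emph{stress function} $\Phi\in C^1\cap W^{2,1}_{loc}$, unique up to affine functions, with
\[
\Phi_{xx}=e+h,\qquad\Phi_{tx}=-p,\qquad\Phi_{tt}=S-G.
\]
It is convex in $x$, and $\int\Phi_{xx}\dx\leq E$. In Section \ref{structure} we normalize $\nabla\Phi=0$ at $x=-\infty$, so that $|\Phi_t|,|\Phi_x|\leq E$.

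\section{The Singular Limit Past Singularities}\label{structure}

\subsection{A convexity estimate}

If $\Phi$ were convex along rays, its blow-ups would converge. However, \eqref{pressure} is negative where the potential energy dominates. Averaging over neighboring rays only gives the lower bound $-CE/t$, which is not integrable. On the other hand, $L$ averages out by \eqref{virial} wherever the energy is dilute. We let a maximization problem find such a place at every time.

Place the origin at any point of $[0,\infty)\times\R$. Let $k$ be a smooth even probability density supported in $[-1,1]$, and write $\EE$ for integration against $k(a)k(b)\,\mathrm da\,\mathrm db$. For $|v|\leq2$, $K\geq1$, $\omega\in(0,1]$ and $t>\eps$, define
\begin{gather*}
\ell=\sqrt{\eps t},\qquad \bar\Phi(t,x)=\EE\,\Phi(t+\ell a,x+\ell b),\\
\Psi_v(t)=\max_{|c-v|\leq\omega}\Big(\bar\Phi(t,ct)-\frac K2\,t\,(c-v)^2\Big).
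\end{gather*}
A maximizer $c$ is called \emph{interior} if $|c-v|\leq\omega/2$.

\begin{lemma}[Almost convexity]\label{convexity}
There are $M_0$ and $C_K$, depending only on $K,\omega,W,\rho,\alpha$, such that the following holds for $t\in[M_0\eps,1]$.
\begin{enumerate}
\item If $c$ is an interior maximizer at time $t$ and $y=ct$, then
\begin{equation}\label{dilute}
\int_{|x-y|\leq z}\bar\Phi_{xx}(t,x)\dx\leq\frac{4Kz}t\qquad\text{for }0<z\leq\frac{\omega t}4.
\end{equation}
Moreover, $u$ is within $C_K(\eps/t)^{1/4}$ of a single well on $Q=[t-\ell,t+\ell]\times[y-\ell,y+\ell]$.
\item On every interval of times at which an interior maximizer exists,
\[
\Psi_v''\geq-C_K\,\eps^{1/4}t^{-5/4}-C\Lambda
\]
in the sense of distributions.
\end{enumerate}
\end{lemma}

The energy enters only through $\Lambda$. This will be essential in Section \ref{fast}.

\begin{proof}
{\bf First claim.} Comparing $y$ with the competitors $y\pm2z$ gives
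\[
\int(2z-|x-y|)_+\bar\Phi_{xx}\dx=\bar\Phi(t,y+2z)-2\bar\Phi(t,y)+\bar\Phi(t,y-2z)\leq\frac{4Kz^2}t,
\]
which implies \eqref{dilute}. For large $M_0$ we may take $z=5\ell$, so that
\begin{equation}\label{box}
\int k(a)\int_{|x-y|\leq4\ell}(e+h)(t+\ell a,x)\dx\,\mathrm da\leq\frac{20K\ell}t.
\end{equation}
The inner integral obeys the same bound for at least one $a\in[-1,1]$. By (F2), the energy in $[y-\ell,y+\ell]$ is at most $CK\ell/t$ at all times in $[t-\ell,t+\ell]$. The claim follows from (F1) and the continuity of $u$, since $\ell/t=(\eps/t)^{1/2}$. We also record that the mean of $e$ over $Q$ is at most $CK/t$.

{\bf Second claim.} Keep the maximizer $c$ fixed and differentiate along its ray:
\[
\frac{\mathrm d^2}{\mathrm dt^2}\bar\Phi(t,ct)=\EE\,D^2\Phi[\nu,\nu]+\ell''\,\EE[a\Phi_t+b\Phi_x],\qquad\nu=(1+\ell'a,\,c+\ell'b).
\]
In the last term, integrate by parts in $a$ and $b$, using the compactly supported primitive of $ak(a)$. This gives $\ell\ell''=-\eps/(4t)$ times weighted means of $\Phi_{tt}$ and $\Phi_{xx}$ over $Q$. By \eqref{box} and the bound on $e$, this term is $O\big((\eps/t)(K/t+\Lambda)\big)$.

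Since $h\geq0$, \eqref{pressure} bounds the first term from below by
\[
(1-c^2)\,\EE L-C\ell'\,\EE e-4\Lambda,\qquad \ell'=\tfrac12(\eps/t)^{1/2}.
\]
By the first claim, \eqref{virial} applies on $Q$, and $g\leq C\eps e$ there. Moving the derivatives onto the kernel, we find
\[
|\EE L|\leq C\Big(\frac{\eps^2}{\ell^2}+C_K\Big(\frac\eps t\Big)^{1/4}\Big)\frac Kt,\qquad\frac{\eps^2}{\ell^2}=\frac\eps t.
\]
The penalty is linear in $t$ for fixed $c$. Thus at every time, $\Psi_v$ is touched from below by a smooth function whose second derivative obeys the asserted bound at the contact point. After adding a second primitive of $C_K\eps^{1/4}t^{-5/4}+C\Lambda$, we obtain a continuous function whose lower second symmetric derivative is everywhere non-negative. Such a function is convex.
\end{proof}

\subsection{Singular limit}

\begin{theorem}[Every singularity is a fan]\label{fan}
Let $u_\eps$ solve \eqref{pde} with initial energy at most $E$. Along a subsequence $\eps\to0$, $u_\eps$ converges in $C_{loc}([0,\infty);L^1_{loc})$ to a function $\chi$ with values $\pm1$. For every such limit and every $(t_0,x_0)\in[0,\infty)\times\R$, the limit
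\[
\chi_0(v)=\lim_{r\downarrow0}\chi(t_0+r,x_0+rv)
\]
exists in $L^1(-2,2)$. It is a step function, whose jump points $v_j$ lie in $(-1,1)$ and satisfy
\[
\sum_j\frac{\sigma\rho(x_0)}{\sqrt{1-v_j^2}}\leq E.
\]
If $t_0>0$, the same holds for $r\uparrow0$.
\end{theorem}

We call $\chi_0$ the \emph{outgoing fan} at $(t_0,x_0)$.

\begin{proof}
{\bf Step 1. Compactness.} Both derivatives of $\Theta(u_\eps)$ are bounded in $L^\infty_tL^1_x$, and $\int W(u_\eps)\dx\leq CE\eps$. This gives the convergence of $u_\eps$. We may assume that the stress functions converge locally uniformly to some $\Phi$. By \eqref{mm} and lower semi-continuity,
\begin{equation}\label{limitmm}
\Phi_{xx}+c\,\Phi_{tx}\geq\frac\sigma2\,\rho\sqrt{1-c^2}\,|\chi_x|\qquad(|c|<1)
\end{equation}
in space-time. For $c=0$, this holds at each fixed time.

{\bf Step 2. Blow-up of $\Phi$.} Move $(t_0,x_0)$ to the origin and let $\Phi(0,0)=0$. Take $\omega=1$ and $K\geq4E+1$. Since $|\partial_x\bar\Phi_\eps|\leq E$, all maximizers are interior and
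\begin{equation}\label{close}
|\Psi_v(t)-\Phi_\eps(t,vt)|\leq\frac{E^2t}{2K}+2E\ell.
\end{equation}
Let $\eps\to0$ and then $K\to\infty$ in Lemma \ref{convexity}. We find that $\Phi(t,vt)+C\Lambda t^2$ is convex on $[0,1]$. Hence
\[
\psi(v)=\lim_{r\downarrow0}\Phi(r,rv)/r
\]
exists for $|v|\leq2$. These functions of $v$ are convex, so their second derivatives converge weakly to a measure $m=\psi''$ of mass at most $E$.

{\bf Step 3. Blow-up of $\chi$.} Put $\sigma_0=\sigma\rho(x_0)$. All but finitely many $v\in(-2,2)$ lie in the interior of a compact interval $I$ with $m(I)<\sigma_0$. By \eqref{limitmm} with $c=0$, the function $\chi(r,r\,\cdot)$ is constant on $I$ for all small $r$. The constant is $\pm1$ and depends continuously on $r$, so it does not depend on $r$. Thus $\chi_0$ exists and is a step function.

Inequality \eqref{limitmm} passes to the blow-ups $t\psi(x/t)$ and $\chi_0(x/t)$. At a jump point $v$, it becomes
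\[
(1-cv)\,m(\{v\})\geq\sigma_0\sqrt{1-c^2}\qquad\text{for all }|c|<1.
\]
If $|v|\geq1$, this fails as $c\to1/v$. If $|v|<1$, the choice $c=v$ gives
\begin{equation}\label{atom}
m(\{v\})\geq\sigma_0/\sqrt{1-v^2}.
\end{equation}
For $r\uparrow0$, apply the convexity in Step 2 with an earlier base point on each line and argue in the same way.
\end{proof}

\subsection{Long time behavior}

Without friction and curvature, the estimate also describes a single solution at large times.

\begin{theorem}[Asymptotic velocities]\label{longtime}
Let $u$ be any finite energy solution of $u_{tt}-u_{xx}+W'(u)=0$ on $\R$. As $t\to\infty$, the measures $t\,e(t,tv)\,\mathrm dv$ converge weakly to a measure $m$ on $[-1,1]$, and $u(t,t\,\cdot)$ converges in $L^1_{loc}$ to a step function $\chi_0$ with values $\pm1$. Every jump point $v$ of $\chi_0$ satisfies $|v|<1$ and $m(\{v\})\geq\sigma/\sqrt{1-v^2}$.
\end{theorem}

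In particular, $u_\eps(t,x)=u(t/\eps,x/\eps)$ converges to $\chi_0(x/t)$ for $t>0$ without passing to a subsequence. This covers collisions of any number of kinks at any speeds.

\begin{proof}
Here $\eps=1$ and $\Lambda=0$, and by scaling Lemma \ref{convexity} holds for all $t\geq M_0$. With $\omega=1$ and $K\geq4E+1$, the function $\Psi_v-\frac{16}3C_Kt^{3/4}$ is convex and grows at most linearly. Hence $\Psi_v(t)/t$ converges. Since $K$ is arbitrary, \eqref{close} shows that $\Phi(t,vt)/t$ converges to some $\psi(v)$ for $|v|\leq2$. The energy in $|x|\geq(1+\delta)t$ tends to zero for every $\delta>0$, so the first assertion holds with $m=\psi''$.

Let $I$ be a compact interval with $m(I)<\sigma$. The functions $u(t,t\,\cdot)$ are precompact in $L^1(I)$, and by \eqref{mm} their only possible limit points are the constants $\pm1$. The set of limit points is connected, so it is a single point. We conclude as in Step 3 above.
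\end{proof}

\section{Fast Collisions}\label{fast}

\subsection{Selection of the outgoing phase}

Let $x_1,x_2$ be solutions of \eqref{law} with $|\dot x_i|<1$ and $x_1<x_2$ on $[0,T)$, such that
\[
x_1(T)=x_2(T)=x_0,\qquad\dot x_1(T)=v_1\geq\tfrac12,\qquad\dot x_2(T)=-v_2\leq-\tfrac12.
\]
In the radial case, this is an annulus which vanishes at time $T$. Write $\gamma_i(t)=(1-\dot x_i^2)^{-1/2}$, $\gamma_i=\gamma_i(T)$ and $\gamma=\min\{\gamma_1,\gamma_2\}$. Let $u_\eps$ be the solution of \eqref{pde} which has the same Cauchy data at $t=0$ as the ansatz of \cite{ADG25},
\[
1+\phi\Big(\gamma_1(t)\frac{x_1(t)-x}\eps\Big)+\phi\Big(\gamma_2(t)\frac{x-x_2(t)}\eps\Big).
\]
On the scale $\eps$ around the collision, the ansatz becomes
\[
U=1+\phi_1+\phi_2,\qquad\phi_1=\phi(\gamma_1(v_1t-x)),\qquad\phi_2=\phi(\gamma_2(v_2t+x)).
\]
Between the interfaces, $U\approx-1$ before they cross and $U\approx3$ afterwards. Following \cite{JKT19}, we therefore consider
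\begin{equation}\label{ode}
w''+\frac{w'}\tau+W'(w)=0,\quad w(0)=3,\quad w'(0)=0,\qquad H=\frac12(w')^2+W(w).
\end{equation}
The function $w(\sqrt{t^2-x^2})$ solves the undamped planar equation with $\eps=1$, and $\tau H(\tau)$ is its rest energy per unit rapidity. We assume that
\begin{equation}\label{small}
\mu:=\lim_{\tau\to\infty}\tau H(\tau)\quad\text{exists and}\quad\mu<\frac\sigma2.
\end{equation}
Then $w$ converges to a well $w_\infty$. For example, if $W=(|u|-1)^2$ for $|u|\geq1/10$, then $w=1+2J_0(\sqrt2\tau)$ with the Bessel function $J_0$, and $\mu=4\sqrt2/\pi$. In this case \eqref{small} holds whenever the central barrier is large enough that $\sigma>8\sqrt2/\pi$.

\begin{theorem}[Selection by a heavy ball ODE]\label{selection}
Assume \eqref{small} and let $\theta\in(0,1)$. There is $\gamma_0=\gamma_0(W,\rho,\alpha,\theta)$ with the following property. If $\gamma\geq\gamma_0$, then for every subsequential limit $\chi$ of $u_\eps$, the outgoing fan at $(T,x_0)$ satisfies
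\[
\chi_0(v)=w_\infty\ \text{ for }|v|\leq\theta,\qquad\chi_0(v)=1\ \text{ for }|v|>1.
\]
\end{theorem}

Thus, if $w_\infty=-1$, the vanished phase reappears between interfaces which recede at speeds greater than $\theta$. If $w_\infty=1$, it is confined to thin layers along the light cone. The proof starts from the following lemma, which is proved in Appendix \ref{approach}. We write $\|z\|=\|(z,z_t)\|_{H^1\times L^2}$.

\begin{lemma}[Approach]\label{incoming}
For $t<T$, the limit of $u_\eps(t)$ is $-1$ on $(x_1(t),x_2(t))$ and $1$ elsewhere. There are points $(t_\eps,x_\eps)=(T,x_0)+O(\eps)$ such that $z_\eps(t,x)=u_\eps(t_\eps+\eps t,x_\eps+\eps x)-U(t,x)$ satisfies
\[
\limsup_{\eps\to0}\|z_\eps(t)\|\leq C_*e^{-c_0\gamma|t|}\qquad\text{for all }t\leq-C_*.
\]
Here $c_0>0$ depends only on $W$, while $C_*$ may depend on the curves $x_i$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{selection}]
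We may assume that $\theta\geq1/2$ and $\rho(x_0)=1$, and we move $(t_\eps,x_\eps)$ to the origin. Letting $t\to-\infty$ in Lemma \ref{incoming} and using (F2), we see that no energy remains outside the light cone in the limit. Hence $\chi_0=1$ for $|v|>1$. In Steps 1 and 2, convergence refers to letting first $\eps\to0$ and then $\gamma\to\infty$.

{\bf Step 1. Free passage.} Up to a term which is $O(\eps)$ in $L^2$ for fixed curves,
\[
(\partial_t^2-\partial_x^2)z_\eps=W'(\phi_1)+W'(\phi_2)-W'(U+z_\eps).
\]
For $z_\eps=0$, the right hand side is bounded by $C(1+\phi_1)(1+\phi_2)$. After decreasing $c_0$, this is at most $Ce^{-c_0\gamma|t|}$ in $L^2$ for $t\leq0$. As long as $t\leq 0$ and $\|z_\eps\|\leq1$, we thus have
\[
\frac{\mathrm d}{\mathrm dt}\|z_\eps\|\leq C\|z_\eps\|+Ce^{-c_0\gamma|t|}+O(\eps).
\]
For $c_0\gamma\geq2C$, start from Lemma \ref{incoming} and let the starting time tend to $-\infty$. This gives $\limsup_{\eps\to0}\|z_\eps(0)\|\leq C/\gamma$.

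For bounded $t\geq0$, both $W'(\phi_i)$ and $U-1-2\cdot1_{\{|x|<t\}}$ tend to zero in $L^2$. With $\tau=\sqrt{t^2-x^2}$, the limiting equation with zero data has the solution $z=(w(\tau)-3)1_{\{|x|<t\}}$. By Gr\"onwall's inequality, $\|z_\eps-z\|\to0$ uniformly for bounded $t\geq0$.

{\bf Step 2. The stress function on the scale $\eps$.} We count $h$ from the new time $0$. Choose the linear part of $\Phi$ such that $\Phi_t\pm\Phi_x\to0$ as $x\to\pm\infty$ at time $0$, and the constant such that $\Phi(\eps,0)=0$. Up to errors of at most $\Lambda t$, we then have
\begin{equation}\label{gauge}
\Phi_t+\Phi_x=-\int_x^\infty(e+h-p),\qquad\Phi_t-\Phi_x=-\int_{-\infty}^x(e+h+p).
\end{equation}
Both right hand sides are non-positive, so
\begin{equation}\label{upper}
\Phi\leq\Lambda t^2\ \text{ for }|x|\leq t-\eps,\qquad\bar\Phi\leq4\Lambda t^2\ \text{ for }|x|\leq t-3\ell.
\end{equation}

In rescaled variables, $e-p=\rho\big(\frac12(u_t+u_x)^2+W(u)\big)$. The function $(\partial_t+\partial_x)\phi_1$ tends to zero in $L^2(\R)$, because its squared norm is $\sigma\gamma_1(1-v_1)^2$. The function $(\partial_t+\partial_x)\phi_2$ tends to zero in $L^2(x,\infty)$ for $x>-t$. By Step 1, the first expression in \eqref{gauge} therefore converges, locally uniformly in $\{|x|<t\}$, to
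\[
-\int_x^t\Big(\frac{t-x'}{t+x'}\,\frac{(w')^2}2+W(w)\Big)\mathrm dx'=-(t-x)H(\tau).
\]
The equality follows by differentiating in $x$ and using $H'=-(w')^2/\tau$. Likewise, the second expression converges to $-(t+x)H(\tau)$. Hence, locally uniformly in the open cone,
\begin{equation}\label{micro}
\frac{\Phi(\eps t,\eps x)}\eps\to-\int_1^\tau sH(s)\,\mathrm ds.
\end{equation}
By \eqref{small}, the right hand side is $-\mu\tau+o(\tau)$ as $\tau\to\infty$.

{\bf Step 3. A lower bound on all scales.} Put $\omega=(1-\theta)/2$ and $10\delta=(\sigma/2-\mu)\sqrt{1-\theta^2}$. We choose $K$ large, then $M\geq M_0$ large, and then $\gamma_0$ large. Once the curves are fixed, we choose $t_*>0$ small depending on $\Lambda$, and finally $\eps$ small. For $|v|\leq\theta$, let
\[
a_v=\max_{|c-v|\leq\omega}\Big(-\mu\sqrt{1-c^2}-\frac K2(c-v)^2\Big)\geq-\mu\sqrt{1-v^2}.
\]
By \eqref{micro}, we can arrange that $|\Psi_v(t)-a_vt|\leq\delta t/3$ on $[M\eps,2M\eps]$ for all $|v|\leq\theta$. The mean slope of $\Psi_v$ on this interval is then at least $a_v-\delta$.

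As long as $t\leq t_*$ and $\Psi_v\geq-\sigma t$, \eqref{upper} shows that every maximizer satisfies
\begin{equation}\label{interior}
|c-v|\leq2\sqrt{\sigma/K}\leq\omega/2.
\end{equation}
So Lemma \ref{convexity} applies, and the slope of $\Psi_v$ can drop by at most $4C_KM^{-1/4}+C\Lambda t_*\leq2\delta$ in total. Since $\mu+4\delta<\sigma$, a continuity argument yields
\begin{equation}\label{lower}
\Psi_v(t)\geq-\big(\mu\sqrt{1-v^2}+4\delta\big)t\qquad\text{for }M\eps\leq t\leq t_*,\quad|v|\leq\theta.
\end{equation}

{\bf Step 4. There is no slow interface.} The proof of Theorem \ref{fan} applies to the present stress functions, whose gradients are locally bounded uniformly in $\eps$. Let $\psi$ and $m$ be as in that proof. By \eqref{upper} and \eqref{lower}, $\psi\leq0$ on $[-1,1]$ and
\[
\max_{|c-v|\leq\omega}\Big(\psi(c)-\frac K2(c-v)^2\Big)\geq-\mu\sqrt{1-v^2}-4\delta.
\]
Suppose that $\chi_0$ jumps at some $v\in[-\theta,\theta]$. By \eqref{atom}, $\psi''$ has an atom of mass at least $J=\sigma/\sqrt{1-v^2}$ there. Using the Green's function of $[-1,1]$, we get
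\[
\psi(c)\leq-\frac J2(1-v^2)+J|c-v|.
\]
The maximum above is then at most $-\frac\sigma2\sqrt{1-v^2}+J^2/(2K)$. This is a contradiction if $K$ was chosen such that $J^2/(2K)\leq\delta$. Hence $\chi_0$ is constant on $[-\theta,\theta]$.

{\bf Step 5. Identifying the constant.} Take $v=0$. By Lemma \ref{convexity}, every maximizer at a time $t\in[M\eps,t_*]$ determines a well. Suppose that two maximizers at the same time determine different wells. By \eqref{mm}, the energy between them is then at least $\sigma-2\delta$ throughout $[t-\ell,t+\ell]$. By \eqref{interior}, $\bar\Phi_{xx}(t,\cdot)$ has at least this mass in $|x|\leq\delta't$, where $\delta'=2\sqrt{\sigma/K}+M^{-1/2}$. Convexity and \eqref{upper} give
\[
\Psi_0(t)\leq4\Lambda t^2-(\sigma-2\delta)\Big(\frac12-C\delta'\Big)t\leq-\Big(\frac\sigma2-3\delta\Big)t,
\]
which contradicts \eqref{lower}.

The sets of times at which each of the two wells occurs are therefore disjoint. They are also closed, so only one well occurs on $[M\eps,t_*]$. By Step 1 at time $M\eps$, it is $w_\infty$.

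Finally, fix $t\in(0,t_*]$. By \eqref{dilute}, there is $z_0=z_0(K)>0$ such that, at some time within $\ell$ of $t$, the interval of radius $z_0t$ around the maximum point carries energy at most $\sigma/4$. On this interval, $u_\eps$ stays away from $-w_\infty$. Hence $\chi(t,\cdot)=w_\infty$ on an interval of length $z_0t$ in $[-\theta t,\theta t]$. Letting $t\to0$ identifies the constant.
\end{proof}

\subsection{There is no geometric law of continuation}

Changing $W$ outside a neighborhood of $[-1,1]$ affects neither $\phi$, nor $\sigma$, nor the law \eqref{law}. By the maximum principle, it does not affect the Allen-Cahn equation for data in $[-1,1]$ at all.

\begin{corollary}[Dependence on the potential]\label{nolaw}
Let $W_0$ be admissible with $W_0'>0$ on $(1,3]$, and let $a\in(1,3)$. There are admissible potentials $W_{1}$ and $W_{-1}$ which agree with $W_0$ on $(-\infty,a]$ and have the following property. For every $\theta\in(0,1)$ and all sufficiently large $\gamma$, the outgoing fan of every limit equals $1$ on $[-\theta,\theta]$ for $W_1$ and equals $-1$ on $[-\theta,\theta]$ for $W_{-1}$. The initial data and the limits before time $T$ are the same for both potentials.
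\end{corollary}

\begin{proof}
Fix $\iota\in\{\pm1\}$. By Theorem \ref{selection}, it suffices to construct $W_\iota$ such that \eqref{small} holds with $w_\infty=\iota$. Let $w$ solve the differential equation in \eqref{ode} for $W_0$, with $w(\tau_1)=\iota$ and $\tau_1w'(\tau_1)=-\delta$. Here $\tau_1>0$ is small and fixed, and $\delta>0$ is chosen last.

{\bf Forward in $\tau$.} Since $H$ decreases, $y=w-\iota$ remains $O(\delta)$. For large $\tau$, the quantity $N=\tau H+yy'/2$ is comparable to $\tau H$, and
\[
N'=W_0(w)-\frac y2W_0'(w)-\frac{yy'}{2\tau}=O\big(N^{3/2}\tau^{-3/2}+N\tau^{-2}\big).
\]
For small $\delta$, $N$ therefore converges to some $\mu=O(\delta^2)<\sigma/2$.

{\bf Backward in $\tau$.} The function $q=-\tau w'$ satisfies $q'=\tau W_0'(w)$. While $w\leq a$ and $0\leq q\leq2\delta$, we have $|W_0'(w)|\leq C\delta\log(\tau_1/\tau)$, and hence $|q-\delta|\leq C\delta\tau_1^2\leq\delta/2$. So $w$ is strictly monotone and reaches $a$ at some $\tau_2\in(0,\tau_1)$, where $q'>0$.

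Redefine $q$ on $[0,\tau_2]$ as a smooth function of $\tau^2$ with positive derivative, unchanged near $\tau_2$, such that
\[
q(0)=0\qquad\text{and}\qquad\int_0^{\tau_2}\frac q\tau\,\mathrm d\tau=3-a.
\]
This is possible, since the integral can take any positive value under the other constraints. The corresponding $w$ is a smooth function of $\tau^2$ with negative derivative, and $w(0)=3$. Hence $W_\iota'(w(\tau)):=q'(\tau)/\tau>0$ defines a smooth continuation of $W_0$ to $[a,3]$. We extend it as an increasing function.
\end{proof}

\section{Conclusion}\label{conclusion}

For planar solutions, and for radial solutions away from the center, the singular limit of the accelerated Allen-Cahn equation leaves every singularity as a finite fan. Which fan occurs is decided on the scale $\eps$, by features of the potential which are invisible in the perimeter. In particular, the reappearance of a vanished phase can persist as $\eps\to0$.

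Several questions remain open. Theorem \ref{selection} does not determine the number or the exact speeds of the interfaces near the light cone. It also does not apply when $\mu\geq\sigma/2$. A rough numerical integration of \eqref{ode} suggests that this is the case for the quartic potential, to which Theorems \ref{fan} and \ref{longtime} do apply. Finally, we have treated neither singularities without symmetry nor the collapse of a disk into its center, which is simulated in \cite{ADG25}.

\appendix

\section{Motion Before the Collision}\label{approach}

We use a relative energy in the spirit of \cite{Jer11, FLS20}, with a velocity field which interpolates between the two interfaces. The energy excess starts at $O(\eps^2)$, and we show that it grows more slowly than $(T-t)^{-2}$.

\begin{proof}[Proof of Lemma \ref{incoming}]
Let $r=T-t$, $b=x_2-x_1$ and $y=(x-x_1)/b$. Then $b$ is comparable to $r$, and $\dot b/b=-1/r+O(1)$. Fix $\delta\in(0,1/12]$. In this proof, the constants $C,c$ may depend on the curves and on $\delta$.

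{\bf Step 1. The relative energy.} Choose smooth fields $V_i(t,x)$ with $\sup|V_i|<1$, constant for large $|x|$, such that
\[
V_i=\dot x_i-\frac{\dot\gamma_i(t)}{\gamma_i(t)}(x-x_i)\qquad\text{near the curve }x_i.
\]
Let $\lambda(y)$ be $0$ for $y\leq3\delta$, $1$ for $y\geq1-3\delta$, and affine in between. Let $\eta(y)$ be smooth and non-decreasing, equal to $-1$ for $y\leq\delta$, to $0$ on $[2\delta,1-2\delta]$, and to $1$ for $y\geq1-\delta$. Set
\[
V=(1-\lambda)V_1+\lambda V_2,\qquad n=\sqrt{1-V^2},\qquad D=\partial_t+V\partial_x.
\]
Let $s$ be the smooth square root of $2W$ which is positive on $(-1,1)$, and let $A(u)=\int_{-1}^us$. With $\zeta=\eps nu_x-\eta s(u)$, define $\cE=\int f\dx$, where
\[
f=e-Vp-\rho n\eta A(u)_x=\rho\Big(\frac\eps2(Du)^2+\frac{\zeta^2}{2\eps}+(1-\eta^2)\frac{W(u)}\eps\Big).
\]
We track the positions of the interfaces by
\[
B_1=\int\big(\eta_-A(u)-\sigma1_{\{x<x_1\}}\big)\dx,\qquad B_2=\int\big(\eta_+A(u)-\sigma1_{\{x>x_2\}}\big)\dx,
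\]
where $\eta_\pm=\max\{\pm\eta,0\}$. The initial data satisfy $\cE=O(\eps^2)$ and $B=(B_1,B_2)=O(\eps)$.

{\bf Step 2. Coercivity.} We work under the bootstrap assumptions that $r/\eps$ is large, that $\cE$ is small, and that $u$ has zeros $\xi_i$ with $|\xi_i-x_i|\leq\delta b/4$. Let $J_i$ be the component of $\{|\eta|\geq1/2\}$ which contains $x_i$. In the variable $X=\int_{\xi_i}^x\eta/(\eps n)$, we have
\[
u_X=s(u)+\zeta/\eta\quad\text{on }J_i,\qquad u|_{X=0}=0.
\]
The linearization at $\phi$ has the kernel $\phi'(X)/\phi'(X')\leq Ce^{-c|X-X'|}$ for $X'$ between $0$ and $X$. Variation of constants therefore gives
\begin{equation}\label{profile}
\|u-\phi(X)\|_{H^1(J_i;\mathrm dX)}^2\leq C\cE.
\end{equation}
Between $J_1$ and $J_2$, we have $f\geq ce$. With $R=e^{-cr/\eps}$, we obtain the following consequences.
\begin{enumerate}
\item[(i)] The gap $\{\delta\leq y\leq1-\delta\}$ carries energy at most $C(\cE+R)$. There, $u$ is close to $-1$ and $|A(u)|\leq C\eps e$.
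\item[(ii)] $\int_{J_i}\min\{|x-x_i|,1\}^j\,e\dx\leq C\big(\cE+(\eps+|\xi_i-x_i|)^j\big)$ for $j=1,2$.
\item[(iii)] $B_i=(-1)^i\sigma(x_i-\xi_i)+O(\eps)$.
\end{enumerate}

{\bf Step 3. Differential inequalities.} By \eqref{balance},
\[
\dot\cE=-\int\Big(\alpha\rho\eps u_t^2+V_tp+V_xS+V(\beta L-\alpha p)+(\rho n\eta)_tA(u)_x-(\rho n\eta)_xA(u)_t\Big)\dx.
\]
We consider the three types of regions in turn.

Where $|\eta|=1$, substitute $u_t=Du-Vu_x$ and $\eps nu_x=\eta s+\zeta$. The contribution to $\dot\cE$ becomes the integral of
\[
\rho\eta s\Big(k_1Du-k_2\frac\zeta\eps\Big)+O(f),\qquad k_1=\frac{\alpha V+\beta+DV}n+n_x,\qquad k_2=V_x-\frac{Dn}n.
\]
On the curves, $k_2=0$ by the choice of $V_i$, and $nk_1=\alpha\dot x_i+\beta+\ddot x_i/(1-\dot x_i^2)=0$ by \eqref{law}. By Young's inequality, (ii) and (iii), this region contributes at most $C(\cE+\eps^2+|B|^2)$.

Where $0<\lambda<1$, we have $f=e-Vp$. With $V^*=\dot x_1+y\dot b$,
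\[
V_x=-\lambda'/r+O(1),\qquad V_t=\lambda'V^*/r+O(1),\qquad|V-V^*|\leq6\delta+Cr.
\]
Since $S\leq e$, this region contributes at most
\[
\int\Big(\frac{\lambda'}r(e-V^*p)+Cf\Big)\dx\leq\Big(\frac{\kappa_\delta}r+C\Big)\cE,\qquad\kappa_\delta=\frac{1+C_1\delta}{1-6\delta},
\]
where $C_1$ does not depend on $\delta$.

In the rest of the gap, all terms without derivatives of $\eta$ are $O(e)$ and are controlled by (i). To remove the others, we pass to
\[
\tilde\cE=\cE-\int\eta_x\rho nA(u)\dx=\cE+O\Big(\frac\eps r(\cE+R)\Big).
\]
After an integration by parts, the terms in $\mathrm d\tilde\cE/\mathrm dt$ which contain derivatives of $\eta$ sum to
\[
\int\big(\eta_t(\rho n)_x-\eta_x(\rho n)_t\big)A(u)\dx=O(\cE+R).
\]
Altogether, for large $r/\eps$,
\begin{equation}\label{Eineq}
\frac{\mathrm d\tilde\cE}{\mathrm dt}\leq\Big(\frac{9\kappa_\delta}{8r}+C\Big)\tilde\cE_++C\Big(\eps^2+|B|^2+\frac Rr\Big).
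\end{equation}

Next, using $A(u)_t=sDu-VA(u)_x$, we find
\[
\dot B_2=\int\Big(\eta_+sDu-\eta_+(V-\dot x_2)A(u)_x+A(u)(\partial_t+\dot x_2\partial_x)\eta_+\Big)\dx,
\]
and similarly for $B_1$. By (i)--(iii),
\begin{equation}\label{Bineq}
|\dot B|\leq C\big(\sqrt{\cE}+|B|+\eps+R\big).
\end{equation}

{\bf Step 4. Up to $r_1=\eps\log^2\eps$.} Choose $\delta$ such that $\kappa_\delta\leq4/3$. For $r\geq r_1$, the term $R$ is smaller than any power of $\eps$. By \eqref{Eineq} and \eqref{Bineq}, the quantity $Y=r^{3/2}\tilde\cE_++|B|^2+\eps^2$ satisfies $\dot Y\leq Cr^{-3/4}Y$. Since $r^{-3/4}$ is integrable,
\[
\cE\leq C\eps^2r^{-3/2}\leq C\eps^{1/2},\qquad|B|+|\xi_i-x_i|\leq C\eps.
\]
This closes the bootstrap; the zeros persist because $u$ changes sign near $\xi_i$ by \eqref{profile}. The first assertion of the lemma follows.

{\bf Step 5. From $r_1$ to the scale $\eps$.} At $r=r_1$ we switch to $\delta=1/12$. This changes the integrands only in the old gap, so $\cE\leq C\eps^{1/2}$ and $|B|\leq C\eps$ remain valid by (i). Now $n=1/\gamma_i+o(1)$ on the part of $J_i$ between the curves, and $b\geq r/2$. We may therefore take $R=e^{-2c_0\gamma r/\eps}$ with $c_0=c_0(W)$. For $r\leq r_1$, \eqref{Eineq} and \eqref{Bineq} give
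\begin{gather*}
\cE\leq C\Big(\frac{r_1}r\Big)^C\eps^{1/2}+CR+C\int_r^{r_1}\Big(\frac{r'}r\Big)^CR(r')\,\frac{\mathrm dr'}{r'}\leq\eps^{1/3}+CR,\\
\big|B-B|_{r=r_1}\big|\leq C\eps\sqrt R+o(\eps).
\end{gather*}
The bootstrap thus continues down to $r=C_*\eps$ for a large constant $C_*$.

By \eqref{profile}, the term $O(\eps)$ in (iii) equals
\[
\frac\eps{\gamma_i}\int\big(A(\phi)-\sigma1_{\{X>0\}}\big)\,\mathrm dX+O(\eps\sqrt R)+o(\eps).
\]
Hence $\xi_i=x_i+\eps a_{i,\eps}+O(\eps\sqrt R)+o(\eps)$, with bounded numbers $a_{i,\eps}$ which do not depend on time. Since $v_1\neq-v_2$, both shifts are absorbed by moving the collision point by $O(\eps)$. This defines $(t_\eps,x_\eps)$. Finally, \eqref{profile}, (i) and $u_t=Du-Vu_x$ show that $\|z_\eps\|\leq C\sqrt R+o(1)$, which is the second assertion.
\end{proof}

\end{document}
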